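# Repeated Games With Intervention in Large Networks: Folk Theorems With Discount Factors Independent of the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deviation-proof protocols based on repeated games require patient users. Without public randomization, the known requirements grow with the number of users. We show that this growth disappears when interference is local and the target payoff lies a distance $\varepsilon$ inside the feasible and individually rational set, in the maximum norm. Payoffs are normalized to $[0,1]$, strategies are pure, and there is no public randomization. On every interference graph of maximum degree $d$, under perfect monitoring, the target is exactly a subgame perfect equilibrium payoff whenever $1-\delta$ is at most a constant times $\varepsilon^2/(d\log 2d)$. This extends to interference that decays sufficiently fast with distance. On bounded-degree graphs we also prove a folk theorem under imperfect public monitoring, assuming that deviations can be statistically attributed to their authors with uniformly bounded scores. Its discount factor is again independent of the number of users. Under perfect monitoring, when each payoff depends on at most three nodes and each node affects at most $d$ payoffs, we show that the worst-case threshold for $1-\delta$ has order exactly $\varepsilon^2/\log d$, for large $d$ and small $\varepsilon$. The folk theorems hold with or without intervention.

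## I. Introduction

Users who interfere strongly with each other do better by taking turns. Xiao, Park and van der Schaar [1] showed how to make such time sharing self-enforcing, by combining repeated games with an intervention device that is programmed to punish. They identified three issues for a protocol designer: which payoffs are attainable, how large the discount factor $\delta$ must be, and which strategies attain them. For games in which one user at a time should be active, they gave a sufficient discount factor and a protocol.

Their bound is never below $1-1/N$, where $N$ is the number of users. For networks with spatial reuse, Ahuja, Xiao and van der Schaar [2] attain time-sharing payoffs when $\delta\ge 1-1/s$, where $s$ is the number of maximal independent sets of the interference graph. However, $\delta$ reflects how long a user stays and how much delay it tolerates. Neither improves when the network is extended somewhere far away. This raises the question that we study: *must users become more patient as the network grows, even if each of them interacts with only a few others?*

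There are two reasons to expect that they must.

The first is time sharing itself. With perfect monitoring and public randomization, the construction of Fudenberg and Maskin [3] applies, and $N$ causes no difficulty. Without randomization, a single deterministic schedule has to serve all users. The constructions in [4]–[6] give thresholds that depend on the dimension of the game. Random sampling [7], [8] needs order $\log N$ periods, because a shorter sample is unfair to someone. On lattice-like networks one can cut the graph into small pieces with few boundary nodes, as in [9], but expander graphs have no such cuts.

The second reason is noise. In a large network, some user always has a long run of bad signals. The folk theorem of Fudenberg, Levine and Maskin [10] and the resource-sharing protocols of [11] concern a fixed set of users. Sugaya and Wolitzky [12] let $N$ grow in general games. When all users are monitored, their folk theorem requires $(1-\delta)\log N\to0$. If signals are too insensitive to individual actions, cooperation in large games fails altogether [13].

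We show that neither obstacle survives local interaction. Say that a target has *margin* $\varepsilon$ if it remains feasible and individually rational when each coordinate is changed by up to $\varepsilon$. Our results are as follows.

1. Under perfect monitoring, every target with margin $\varepsilon$ in a local game is an exact equilibrium payoff, at a discount factor independent of $N$ (Theorem 1).
2. On bounded-degree graphs, the same holds under imperfect public monitoring, provided that each user's deviations can be scored separately (Theorem 2).
3. The dependence of Theorem 1 on the margin, and on the number of users that one node can affect, is optimal up to a constant (Theorem 3). The margin cannot be dropped, even on a ring (Example 3).

The proofs use self-generating sets [14]. In each period the protocol maximizes a weighted sum of payoffs, as in potential-based approachability [15] and max-weight scheduling [16]. The usual potential is a sum of exponentials over the users, and it loses a factor $\log N$. We replace the sum by the spectral radius of a weighted hypergraph, in the sense of [17]. A level-set argument, similar to the proof of Cheeger's inequality [18], shows that this spectral radius increases only to second order in each period. The same estimate controls incentive payments that are balanced between nearby users, for every realization of the signals.

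Section II gives the model. Section III states the folk theorems and describes the strategies. Section IV treats the protocol design problem and the lower bound, and Section V concludes. The proofs are in the appendices.

## II. Model of Repeated Network Games With Intervention

### A. The Stage Game

The users are $\mathcal N=\{1,\dots,N\}$. User $i$ is located at node $i$ and chooses $a_i$ from a compact set $A_i$. The intervention device has a component at each node, which chooses $a_{0,i}$ from a compact set $A_{0,i}$. These sets may be singletons, so games without intervention are included. As in [1], the device has no payoff and follows the designer's rule.

We write $b_i=(a_{0,i},a_i)$ for the actions at node $i$, and call $\mathbf b=(b_1,\dots,b_N)$ a profile. The payoffs $u_i(\mathbf b)\in[0,1]$ are continuous. The feasible set and the pure-action minmax payoffs with intervention are

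$$\mathscr V=\operatorname{co}\{\mathbf u(\mathbf b)\},\qquad \underline v_i=\min_{\mathbf a_0,\mathbf a_{-i}}\max_{a_i}u_i .$$

Throughout, $\|\cdot\|$ is the maximum norm.

**Definition 1 (Local Game).** Let $K,\Gamma\ge1$. The game is *$(K,\Gamma)$-local* if there are probability vectors $p_i=(p_{ij})_{j\in\mathcal N}$, with $p_{ii}>0$, such that

$$|u_i(\mathbf b)-u_i(\mathbf b')|\le K\sum_{j:\,b_j\ne b_j'}p_{ij}\qquad\text{for all }i,\mathbf b,\mathbf b', \tag{1}$$

and such that, for every probability vector $q$ on $\mathcal N$,

$$\sum_i G_i(q)\le\Gamma,\qquad\text{where}\quad G_i(q)=\prod_{j:\,p_{ij}>0}\Big(\frac{q_j}{p_{ij}}\Big)^{p_{ij}}. \tag{2}$$

Roughly, $K$ bounds the total influence on one user, and $\Gamma$ bounds the number of users that one node influences.

Suppose that $u_i$ depends only on a set $S_i\ni i$ of at most $k$ nodes, and that each node lies in at most $d$ of these sets. Take $p_i$ uniform on $S_i$. The arithmetic–geometric mean inequality gives $G_i(q)\le\sum_{j\in S_i}q_j$, so the game is $(k,d)$-local.

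We say that the game is *played on a graph* if each $u_i$ depends only on node $i$ and its neighbors. A game played on a graph of maximum degree $d$ is $(d+1,d+1)$-local.

### B. The Repeated Game

User $i$ maximizes the expectation of $(1-\delta)\sum_{t\ge0}\delta^tu_i(\mathbf b^t)$. Strategies and the intervention rule are pure, and there is no public randomization device.

Under *perfect monitoring*, past profiles are observed, and the solution concept is subgame perfect equilibrium (SPE).

Under *imperfect public monitoring*, each period produces a public signal $\omega$ in a finite set, whose distribution depends on the current profile. Strategies and the intervention rule depend on past signals, and the solution concept is perfect public equilibrium (PPE). In this case we use the following quantitative identifiability condition.

**Assumption 1.** There is $B\ge1$ such that, for each profile $\mathbf b$ and user $i$, some *score* $\varphi_i^{\mathbf b}(\omega)\in[-B,B]$ has

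- mean $0$ under $\mathbf b$,
- mean $0$ under every unilateral deviation by a user $j\ne i$, and
- mean at most $-1$ under every unilateral deviation by user $i$.

### C. Problem Formulation

The designer maximizes a welfare function $W$ over equilibrium payoffs, subject to a minimum payoff guarantee $\gamma_i$ for each user. We look for discount factors that work for all targets of the following kind, in networks of every size.

**Definition 2 (Margin).** A payoff $\mathbf v$ has *margin* $\varepsilon>0$ if $\mathbf v+[-\varepsilon,\varepsilon]^N\subseteq\mathscr V$ and $v_i\ge\underline v_i+\varepsilon$ for all $i$.

Necessarily $\varepsilon\le1/2$. Every strictly individually rational payoff in the interior of $\mathscr V$ has a positive margin. Enlarging the intervention capability can only enlarge $\mathscr V$ and lower the minmax payoffs, so it can only increase the margin.

## III. Equilibrium Payoffs and Equilibrium Strategies in Large Networks

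Both protocols use the potential

$$\Psi(\mathbf z)=\ln\max_q\sum_i\cosh(z_i)\,G_i(q),\qquad \mathbf z\in\mathbb R^N, \tag{3}$$

where $q$ ranges over probability vectors. They also use the constants

$$L=\ln(2\Gamma),\qquad \theta=8L/\varepsilon,\qquad \alpha=(1-\delta)/\delta .$$

### A. Games With Perfect Monitoring

**Theorem 1.** Suppose that the game is $(K,\Gamma)$-local and monitoring is perfect. Every payoff $\mathbf v$ with margin $\varepsilon$ is the payoff of a pure SPE whenever

$$0<1-\delta\le\frac{\varepsilon^2}{200\,K\ln(2\Gamma)}. \tag{4}$$

*Proof:* See Appendices A and B. ∎

*1) Structure of the equilibrium strategy:* The equilibrium path is generated as in Table I, separately on each connected component of the network. The continuation payoff is always $\mathbf v+\mathbf e$, and $\|\mathbf e\|$ never exceeds $\varepsilon/4$. A deviator is minmaxed for finitely many periods. The same algorithm then resumes, with a target that compensates the other users.

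**Table I. Generation of the equilibrium path**

| Step | Operation |
|---|---|
| Initialize | Set $\mathbf e=\mathbf 0$, and repeat Steps 1–3 in every period. |
| 1 | Set $\mathbf z=(1-\alpha)\theta\mathbf e$, and find a maximizer $q^*$ in (3). |
| 2 | Play a profile $\mathbf b$ that maximizes $\sum_i\sinh(z_i)G_i(q^*)u_i(\mathbf b)$. |
| 3 | Replace $\mathbf e$ by $\mathbf e+\alpha(\mathbf v+\mathbf e-\mathbf u(\mathbf b))$. |

*2) Discussion and example:* Definition 1 allows every user to interfere with every other user, provided that the interference decays.

**Example 1 (Power Control).** Let $u_i=\ln(1+\mathrm{SINR}_i)/\ln(1+\overline{\mathrm{SNR}}_i)$, where $\overline{\mathrm{SNR}}_i$ is user $i$'s largest signal-to-noise ratio. Let $I_{ij}$ be the largest interference-to-noise ratio that node $j$ can cause at receiver $i$. Put $c_{ii}=1$ and $c_{ij}=\min\{1,I_{ij}\}$ for $j\neq i$.

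The derivative of $\ln(1+S/(1+I))$ in $I$ has absolute value at most $S/(1+S)\le\ln(1+S)$. Hence node $j$ can change $u_i$ by at most $c_{ij}$.

Suppose that, for some $\rho\in(0,1)$, all row and column sums of the matrix $(c_{ij}^{1-\rho})$ are at most $C$. Take $p_{ij}=c_{ij}/\sum_lc_{il}\le c_{ij}$. Two applications of Jensen's inequality give

$$G_i(q)\le\Big(\sum_jp_{ij}^{1-\rho}q_j^{\rho}\Big)^{1/\rho}\le C^{1/\rho-1}\sum_jc_{ij}^{1-\rho}q_j .$$

Thus the game is $(C,C^{1/\rho})$-local. If the nodes are uniformly separated in the plane and $I_{ij}=O(\mathrm{dist}(i,j)^{-\nu})$ with $\nu>2$, then $\rho$ and $C$ can be chosen independently of $N$.

### B. Games With Imperfect Public Monitoring

**Theorem 2.** Suppose that the game is played on a graph of maximum degree at most $d$, where $d\ge1$, and that Assumption 1 holds. Every payoff $\mathbf v$ with margin $\varepsilon$ is the payoff of a pure PPE whenever

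$$0<1-\delta\le\frac{\varepsilon^4}{2\cdot10^6\,B^2(d+1)^{10}\ln(2d+2)}. \tag{5}$$

*Proof:* See Appendices A and C. ∎

*1) Structure of the equilibrium strategy:* The protocol computes the same weights as in Table I. A user whose weight dominates all nearby weights in absolute value is given its best payoff or its minmax payoff, according to the sign of the weight. Such a user has no reason to deviate.

Every other user has its continuation payoff adjusted according to its score, and a nearby partner absorbs the weighted adjustment. This is a local version of the distinction between coordinate and non-coordinate directions in [10]. Here both cases occur in the same period, in different parts of the network.

*2) Discussion and example:* The proof treats every signal realization separately, so it needs no independence across users.

**Example 2 (Noisy Sensing).** Let the action sets be finite. Each user's action is reported correctly with probability $\chi>0$. Otherwise the report is noise whose distribution does not depend on the profile. Take the indicator that $i$'s report equals its prescribed action, subtract its mean under compliance, and divide by $\chi$. This score satisfies Assumption 1 with $B=1/\chi$, however the errors are correlated across the network.

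## IV. Analysis of the Protocol Design Problem

### A. Nearly Optimal Protocols

Say that users *can be silent* if each user has an action that always gives it payoff $0$, and switching to that action never lowers another user's payoff. Zero power and zero flow rate are examples. In such games, a margin costs little.

**Proposition 1.** Suppose that users can be silent and that $\gamma_i\ge\underline v_i+\varepsilon$ for all $i$. Let $\mathbf v^\circ\in\mathscr V$ satisfy $v_i^\circ\ge\gamma_i+\varepsilon$ for all $i$. Then $\mathbf v^\circ-\varepsilon\mathbf 1$ meets the guarantees and has margin $\varepsilon$.

*Proof:* See Appendix E. ∎

Let $W$ be the average payoff or the minimum payoff. Under the conditions of Proposition 1 and of either folk theorem, the designer comes within $\varepsilon$ of the best welfare available to obedient, arbitrarily patient users with guarantees $\gamma_i+\varepsilon$.

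### B. Trade-off Among Discount Factor, Margin, and Interference

The margin cannot be removed.

**Example 3 (Collisions on a Ring).** Place an odd number $N\ge3$ of users on a ring, with perfect monitoring. A user earns $1$ if it transmits while both neighbors are silent, and $0$ otherwise. The efficient symmetric payoff is $(N-1)/(2N)$ per user.

Two adjacent users together earn at most $1$ in each period. Since the ring is odd, some adjacent pair earns $0$ in the first period. The efficient symmetric payoff therefore requires $\delta\ge1-1/N$.

If each user gives up $\varepsilon\le1/6$, then Proposition 1 and Theorem 1 apply, and $1-\delta\le\varepsilon^2/(600\ln6)$ suffices for every such $N$.

The next theorem shows that the order of (4) cannot be improved when $K=3$.

**Theorem 3.** Let $d\ge75$ be an integer and let $0<\varepsilon\le1/108$. There is a finite game with intervention, in which each payoff depends on at most three nodes and each node affects at most $d$ payoffs, with a payoff $\mathbf v$ of margin $\varepsilon$ that has the following property. If a deterministic sequence of profiles gives every user $i$ a discounted payoff of at least $v_i$, then

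$$1-\delta\le\frac{5832\,\varepsilon^2}{\lfloor\log_4((d-3)/18)\rfloor}.$$

*Proof:* See Appendix D. ∎

**Remark 1.** For this class of games under perfect monitoring, Theorems 1 and 3 show that the worst-case horizon $1/(1-\delta)$ is $\Theta(\varepsilon^{-2}\log d)$. The rate $\sqrt{1-\delta}$ is also known for fixed games [19], where it comes from incentive constraints. In Theorem 3 it comes from time sharing alone.

### C. Unknown Discount Factors

If approximate payoffs suffice and the punishment is a stage-game equilibrium, as in the special class of [1], the designer need not know the discount factors.

**Proposition 2.** Suppose that the game is $(K,\Gamma)$-local and monitoring is perfect. Let $\mathbf v\in\mathscr V$ and $0<\varepsilon\le1/2$. Suppose that some Nash equilibrium of the stage game with intervention gives each user $i$ at most $v_i-\varepsilon$. Then a single pure protocol is an SPE for all individual discount factors $\delta_1,\dots,\delta_N$ satisfying (4). All its continuation payoffs on the equilibrium path are within $3\varepsilon/4$ of $\mathbf v$.

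*Proof:* See Appendix E. ∎

## V. Conclusion

For targets with a fixed margin in a local game, the patience needed for a deviation-proof protocol is bounded independently of the size of the network. No public randomization is needed. On bounded-degree graphs the conclusion also holds under noisy public monitoring that satisfies Assumption 1.

We do not know whether the factor $K$ in (4) is necessary, and we do not claim that the exponents in (5) are optimal. The protocols rely on public histories and on a network-wide weighted maximization, so the theorems bound patience but not computation or signaling.

## Appendix A: Properties of the Potential

Join $i$ and $j$ when $p_{ij}>0$ or $p_{ji}>0$. We assume that this graph is connected. Otherwise the stage game is a product of games, one for each component. We then choose weights, profiles and payments in each component separately, and replace the set $\mathscr F$ below by the product of the corresponding sets.

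The function $\Psi$ is convex, because it is a maximum of log-sum-exp functions. By (2), $\Psi(\mathbf 0)\le\ln\Gamma$. Taking $q=p_i$ in (3) gives $\Psi(\mathbf z)\ge|z_i|-\ln2$. Define

$$\mathscr F=\{\mathbf e:\Psi(\theta\mathbf e)\le\ln\Gamma+L\}.$$

This set is compact and contains $\mathbf 0$. For $\mathbf e\in\mathscr F$ and $\alpha\in[0,1]$, the preceding facts give

$$\|\mathbf e\|\le\varepsilon/4,\qquad \Psi\big((1-\alpha)\theta\mathbf e\big)\le\ln\Gamma+L-\alpha L. \tag{6}$$

Given $\mathbf z$, fix a maximizer $q^*$ in (3) and put

$$\pi_i=e^{-\Psi(\mathbf z)}\cosh(z_i)G_i(q^*),\qquad\lambda_i=\pi_i\tanh z_i .$$

Then $\sum_i\pi_i=1$ and $|\lambda_i|\le\pi_i$. For a positive vector $f$, define

$$s_i=\prod_jf_j^{p_{ij}},\qquad m_i=\sum_jp_{ij}f_j,\qquad D_i=\sum_jp_{ij}|f_j-s_i|,$$

$$\mathcal E=\sum_i\pi_i(m_i-s_i)\ge0,\qquad\mathcal D=\sum_i\pi_iD_i .$$

**Lemma 1.** For every $\Delta\in[-1,1]^N$ there is a positive vector $f$ such that $\sum_i\pi_is_i\le1$ and

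$$\Psi(\mathbf z+\Delta)-\Psi(\mathbf z)\le\sum_i\lambda_is_i\Delta_i-\mathcal E+\|\Delta\|^2. \tag{7}$$

*Proof:* We first show that every maximizer $q$ in (3) is strictly positive. Suppose that its zero set $Z$ is nonempty. By connectedness and $p_{ii}>0$, the support of some $p_i$ meets both $Z$ and its complement. Replace $q$ by $(1-t)q+(t/N)\mathbf 1$. Each term of (3) keeps at least $1-t$ times its value. The $i$th term rises from $0$ to at least a constant times $t^{p_i(Z)}$, where $p_i(Z)<1$. For small $t$ the sum increases, which is a contradiction.

The sum in (3) is homogeneous of degree one in $q$. The first-order conditions at the interior point $q^*$ therefore read

$$\sum_i\pi_ip_{ij}=q_j^*\qquad\text{for all }j.$$

Let $q$ be a maximizer for $\mathbf z+\Delta$, and set $f_j=q_j/q_j^*$. Then $\sum_i\pi_im_i=\sum_jq_j=1$, so $\sum_i\pi_is_i=1-\mathcal E$. Also, $G_i(q)=G_i(q^*)s_i$.

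Since $e^{x}\le1+x+x^2$ for $|x|\le1$, we have

$$\cosh(z_i+\Delta_i)\le(1+\Delta_i^2)\cosh z_i+\Delta_i\sinh z_i .$$

Hence

$$e^{\Psi(\mathbf z+\Delta)-\Psi(\mathbf z)}\le1-\mathcal E+\|\Delta\|^2+\sum_i\lambda_is_i\Delta_i .$$

Now use $\ln x\le x-1$. ∎

The next lemma says that $\mathcal E$ controls the local variation of $f$.

**Lemma 2.** For $0\le\beta\le1/2$ and every $i$,

$$\beta\sum_jp_{ij}\big(|f_j-s_i|-\beta s_i\big)_+\le m_i-s_i. \tag{8}$$

Consequently, if $\sum_i\pi_is_i\le1$, then $\beta\mathcal D\le\mathcal E+\beta^2$.

*Proof:* For $|c|\le1/2$, the minimum of $x-1-\ln x-c(x-1)$ over $x>0$ is $c+\ln(1-c)\ge-c^2$. Taking $c=0$ and $c=\pm\beta$ gives

$$x-1-\ln x\ge\beta(|x-1|-\beta)_+ .$$

Put $x=f_j/s_i$, multiply by $p_{ij}s_i$, and sum over $j$. The logarithmic terms sum to zero, which proves (8). For the last claim, drop the positive parts and average with weights $\pi_i$. ∎

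The third lemma uses locality. A profile that is optimal for certain weights remains nearly as good as any feasible payoff when the weights are multiplied by a slowly varying function.

**Lemma 3.** Let $|\lambda_i'|\le\pi_i$ for all $i$, and let $\mathbf b$ maximize $\sum_i\lambda_i'u_i$. For all $\mathbf v'\in\mathscr V$, all positive $f$ and all $0\le\beta\le1/2$,

$$\sum_i\lambda_i's_i\big(v_i'-u_i(\mathbf b)\big)\le\sum_i\pi_i\Big[2\beta s_i+K\sum_jp_{ij}\big(|f_j-s_i|-\beta s_i\big)_+\Big]. \tag{9}$$

In particular, the left side is at most $K\mathcal D$.

*Proof:* Let $\hat{\mathbf b}$ be a random profile with $\mathbb E\,\mathbf u(\hat{\mathbf b})=\mathbf v'$. For $t\ge0$, let $\mathbf b(t)$ agree with $\hat{\mathbf b}$ at the nodes where $f_j>t$, and with $\mathbf b$ elsewhere. Put

$$r_i=v_i'-u_i(\mathbf b),\qquad h_i(t)=\mathbb E\,u_i(\mathbf b(t))-u_i(\mathbf b),\qquad J_i=\int_0^\infty h_i(t)\,dt .$$

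The integrand vanishes for $t\ge\max_jf_j$. Optimality of $\mathbf b$ gives $\sum_i\lambda_i'h_i(t)\le0$ for every $t$, so $\sum_i\lambda_i'J_i\le0$. It therefore suffices to bound $|s_ir_i-J_i|$ by the bracket in (9).

By (1),

$$|r_i-h_i(t)|\le\min\Big\{1,\,K\sum_{j:f_j\le t}p_{ij}\Big\},\qquad|h_i(t)|\le\min\Big\{1,\,K\sum_{j:f_j>t}p_{ij}\Big\}.$$

Moreover,

$$s_ir_i-J_i=\int_0^{s_i}\big(r_i-h_i(t)\big)\,dt-\int_{s_i}^\infty h_i(t)\,dt .$$

On the interval $[(1-\beta)s_i,(1+\beta)s_i]$ use the bound $1$, which contributes $2\beta s_i$. Elsewhere use the bounds involving $K$, which integrate to $K\sum_jp_{ij}(|f_j-s_i|-\beta s_i)_+$. This proves (9). Taking $\beta=0$ gives the last claim. ∎

**Lemma 4.** Let $0<\varepsilon\le1/2$, $0<\alpha\le\varepsilon^2/(192KL)$ and $\mathbf e\in\mathscr F$. Choose $\mathbf b$ by Steps 1 and 2 of Table I. Then

$$(1-\alpha)\mathbf e+\alpha\big(\mathbf v'-\mathbf u(\mathbf b)\big)\in\mathscr F\qquad\text{for every }\mathbf v'\in\mathscr V .$$

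*Proof:* Put $\mathbf z=(1-\alpha)\theta\mathbf e$, $\eta=\theta\alpha$ and $\Delta=\eta(\mathbf v'-\mathbf u(\mathbf b))$. Then $\|\Delta\|\le\eta\le\varepsilon/(24K)$. Take $f$ from Lemma 1. Apply (9) with $\lambda'=\lambda$ and $\beta=\eta K$, and then apply (8). This gives

$$\sum_i\lambda_is_i\Delta_i\le2K\eta^2+\mathcal E .$$

By (7), $\Psi(\mathbf z+\Delta)-\Psi(\mathbf z)\le3K\eta^2\le\alpha L$. Together with (6), this proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Condition (4) implies $\alpha\le\varepsilon^2/(192KL)$. We construct an automaton with normal states and punishment phases. Rewarding the punishers follows [3].

### A. Normal States

A normal state is a pair $(\mathbf c,\mathbf e)$ with $\|\mathbf c-\mathbf v\|\le\varepsilon/2$ and $\mathbf e\in\mathscr F$. Its promised payoff is $\mathbf y=\mathbf c+\mathbf e$. The initial state is $(\mathbf v,\mathbf 0)$.

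In a normal state, the profile $\mathbf b$ is chosen by Steps 1 and 2 of Table I. Unless exactly one user deviates, the next state is $(\mathbf c,\mathbf e')$, where

$$\mathbf e'=(1-\alpha)\mathbf e+\alpha\big(\mathbf c+2\mathbf e-\mathbf u(\mathbf b)\big).$$

By (6) and the margin, $\mathbf c+2\mathbf e\in\mathscr V$. Lemma 4 therefore gives $\mathbf e'\in\mathscr F$.

The next promise $\mathbf y'=\mathbf c+\mathbf e'$ satisfies $\mathbf y=(1-\delta)\mathbf u(\mathbf b)+\delta\mathbf y'$. Promises are bounded, so iterating this identity shows that compliance yields exactly $\mathbf y$.

Let $\mathbf e^i$ minimize the $i$th coordinate over $\mathscr F$. The smallest promise to user $i$ in a normal state is

$$\ell_i=v_i-\varepsilon/2+e_i^i\ge\underline v_i+\varepsilon/4 .$$

### B. Punishments

Let $M$ be the largest integer with $\delta^{-M}\le1+\varepsilon$. Then $M\ge1$, and

$$1-\delta^M>\frac{\varepsilon-\alpha}{1+\varepsilon}\ge\frac\varepsilon2 .$$

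If user $i$ alone deviates in a normal state, the other users and the device minmax it for $M$ periods, while $i$ plays a stage best response. Let $\mathbf b^0,\dots,\mathbf b^{M-1}$ be the profiles actually played in this phase. Whatever they are, play then moves to the normal state $(\mathbf c,\mathbf e^i)$, where

$$c_i=v_i-\frac\varepsilon2,\qquad c_j=v_j+\frac\varepsilon2-(1-\delta)\sum_{t=0}^{M-1}\delta^{t-M}u_j(\mathbf b^t)\quad(j\ne i).$$

The subtracted term lies in $[0,\delta^{-M}-1]\subseteq[0,\varepsilon]$, so this is a valid state.

### C. Incentives

From the start of $i$'s punishment, each user $j\ne i$ receives $\delta^M(v_j+\varepsilon/2+e_j^i)$, regardless of the profiles played in the phase. Thus $j$ is indifferent among its actions at every history of the phase. User $i$ plays a stage best response and cannot affect its later payoff $\ell_i$.

In a normal state, compliance gives user $i$ at least $\delta\ell_i$. A deviation gives it at most

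$$(1-\delta)+\delta\big[(1-\delta^M)\underline v_i+\delta^M\ell_i\big]\le\delta\ell_i+(1-\delta)-\delta\varepsilon^2/8\le\delta\ell_i .$$

By the one-shot deviation principle, the automaton is an SPE. Its payoff is $\mathbf v$. ∎

## Appendix C: Proof of Theorem 2

Let $S_i$ consist of node $i$ and its neighbors. Take $p_i$ uniform on $S_i$ and $K=\Gamma=d+1$. Define

$$\kappa=\frac{\varepsilon}{16K^2},\qquad H=\frac{5K^3B}{\kappa},\qquad\eta=\theta\alpha .$$

Condition (5) implies $\alpha\le\varepsilon^2/(256LH^2)$. Therefore

$$\eta\kappa K^2=\frac{\alpha L}2,\qquad2\eta^2H^2\le\frac{\alpha L}2,\qquad\eta H\le\frac12. \tag{10}$$

We show that $\mathbf v+\mathscr F$ is self-generating. Fix $\mathbf e\in\mathscr F$, and put

$$\mathbf y=\mathbf v+\mathbf e,\qquad \mathbf v'=\mathbf v+2\mathbf e,\qquad \mathbf z=(1-\alpha)\theta\mathbf e .$$

By (6) and the margin, $\mathbf v'\in\mathscr V$ and $v_i'\ge\underline v_i$. Let $\pi$ and $\lambda$ be the weights at $\mathbf z$.

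### A. The Action Profile

Call distinct users $i,j$ *near* if $S_i\cap S_j\ne\emptyset$. Each user is near at most $d^2$ others. Call $i$ a *leader* if $\lambda_i\ne0$ and $|\lambda_j|<\kappa|\lambda_i|$ for all $j$ near $i$. Two leaders cannot be near, so their sets $S_i$ are disjoint.

Let $\mathbf b$ maximize the sum of $\lambda_iu_i$ over the non-leaders. Obtain $\tilde{\mathbf b}$ from $\mathbf b$ by changing the actions on $S_i$, for each leader $i$, as follows.

- If $\lambda_i>0$, use actions that maximize $u_i$.
- If $\lambda_i<0$, use actions that minmax $i$, with $i$ playing a best response.

The protocol prescribes $\tilde{\mathbf b}$. Every leader plays a stage best response at $\tilde{\mathbf b}$ and satisfies

$$\lambda_i\big(v_i'-u_i(\tilde{\mathbf b})\big)\le0. \tag{11}$$

### B. The Continuation Payoffs

Let $g_i\in[0,1]$ be user $i$'s largest stage gain from deviating at $\tilde{\mathbf b}$. It is zero for leaders. Write $\varphi_i$ for the score $\varphi_i^{\tilde{\mathbf b}}$.

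Each non-leader $i$ with $\lambda_i\ne0$ has a near user $P(i)$ with $|\lambda_{P(i)}|\ge\kappa|\lambda_i|$. Fix one and call it the partner of $i$. Define

$$\xi_j(\omega)=g_j\varphi_j(\omega)-\sum_{i:\,P(i)=j}\frac{\lambda_i}{\lambda_j}\,g_i\varphi_i(\omega),$$

$$\mathbf e'(\omega)=(1-\alpha)\mathbf e+\alpha\big(\mathbf v'-\mathbf u(\tilde{\mathbf b})+\xi(\omega)\big).$$

The continuation payoff after the signal $\omega$ is $\mathbf v+\mathbf e'(\omega)$. Since $\xi$ has mean zero under $\tilde{\mathbf b}$,

$$\mathbf y=(1-\delta)\mathbf u(\tilde{\mathbf b})+\delta\,\mathbb E[\mathbf v+\mathbf e'(\omega)].$$

A deviation by $j$ gains at most $(1-\delta)g_j$ in the current period. By Assumption 1, it lowers the mean of $\xi_j$ by at least $g_j$, which costs at least $\delta\alpha g_j=(1-\delta)g_j$. So no one-period deviation is profitable.

### C. Self-generation

It remains to show that $\mathbf e'(\omega)\in\mathscr F$ for every $\omega$. Fix $\omega$ and put

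$$\Delta=\eta\big(\mathbf v'-\mathbf u(\tilde{\mathbf b})+\xi(\omega)\big),$$

so that $\theta\mathbf e'(\omega)=\mathbf z+\Delta$. We have $\|\Delta\|\le\eta(1+B+d^2B/\kappa)\le\eta H$. Take $f$ from Lemma 1, and set

$$X=\sum_{(i,j)\text{ near}}\min\{\pi_i,\pi_j\}\,|s_i-s_j|,$$

where the sum is over ordered pairs. If $l\in S_i\cap S_j$, then

$$|s_i-s_j|\le|s_i-f_l|+|f_l-s_j|\le K(D_i+D_j).$$

Hence $X\le2Kd^2\mathcal D$. We now bound the contributions to $\sum_i\lambda_is_i\Delta_i/\eta$.

*Stage payoffs before the changes.* Apply Lemma 3 with $\lambda'$ equal to $\lambda$ on non-leaders and to $0$ on leaders. The sum of $\lambda_is_i(v_i'-u_i(\mathbf b))$ over the non-leaders is at most $K\mathcal D$.

*The changes around leaders.* The leaders' own terms $\lambda_is_i(v_i'-u_i(\tilde{\mathbf b}))$ are nonpositive by (11). If the payoff of a non-leader $j$ differs between $\mathbf b$ and $\tilde{\mathbf b}$, then $j$ is near a leader $i$. Its term changes by at most

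$$|\lambda_j|s_j\le\kappa\pi_is_i+\min\{\pi_i,\pi_j\}\,|s_i-s_j| .$$

Since $\sum_i\pi_is_i\le1$, these changes total at most $\kappa d^2+X$.

*The payments.* A user without a partner has $\lambda_ig_i=0$. A user with a partner has $|\lambda_i|\le\min\{\pi_i,\pi_{P(i)}\}/\kappa$. Therefore

$$\sum_j\lambda_js_j\xi_j(\omega)=\sum_{i\text{ with a partner}}\lambda_ig_i\varphi_i(\omega)\big(s_i-s_{P(i)}\big)\le\frac B\kappa X .$$

Adding the three bounds gives

$$\sum_i\lambda_is_i\Delta_i\le\eta\Big(K\mathcal D+\kappa d^2+\Big(1+\frac B\kappa\Big)X\Big)\le\eta\kappa K^2+\eta H\mathcal D .$$

Lemma 2 with $\beta=\eta H$ gives $\eta H\mathcal D\le\mathcal E+\eta^2H^2$. By (7) and (10),

$$\Psi(\mathbf z+\Delta)-\Psi(\mathbf z)\le\eta\kappa K^2+2\eta^2H^2\le\alpha L .$$

By (6), $\mathbf e'(\omega)\in\mathscr F$.

Starting from $\mathbf e=\mathbf 0$ and iterating defines pure public strategies and an intervention rule. The promises are bounded, so they equal the actual continuation payoffs. By the one-shot deviation principle, this is a PPE with payoff $\mathbf v$. ∎

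## Appendix D: Proof of Theorem 3

Put $D=d-3$, $\sigma=3/\sqrt D$ and $R=\lfloor\log_4(D/18)\rfloor$. Then $R\ge1$, $\sigma\le1/2$ and $4^R\sigma^2\le1/2$.

By Friedman's theorem [20], there are arbitrarily large $D$-regular graphs whose nontrivial adjacency eigenvalues have absolute value at most $3\sqrt D=\sigma D$. Fix one on $\{1,\dots,n\}$ with $n\ge\varepsilon^{-2R}$. We use two standard consequences of the eigenvalue bound [18].

- **(E1)** For any assignment of signs to the vertices, two independent uniform vertices disagree with probability at most $(1-\sigma)^{-1}\le2$ times the fraction of edges whose ends disagree.
- **(E2)** If no edge joins two vertex sets of densities $x$ and $y$, then $xy\le\sigma^2(1-x)(1-y)$.

### A. The Game

There are $n^2$ *sources*, indexed by pairs $(k,l)$. Each source chooses a sign and earns $1$. The remaining users are *testers*. A tester has a single action, and earns $1$ if its test is passed and $0$ otherwise.

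- For each $k$ and each edge $ll'$, one tester checks that sources $(k,l)$ and $(k,l')$ agree.
- For each $k<l$, one tester checks that $(k,l)$ and $(l,k)$ agree, and another checks that they disagree.

The device at each node can reduce that node's payoff to zero, with no other effect. Each payoff depends on at most three nodes, and each node affects at most $D+3=d$ payoffs. All minmax payoffs are zero.

Let all sources in row $k$ use the same fair random sign, independently across rows. This gives a feasible payoff $\mathbf v^\circ$ that equals $1/2$ for testers of the second kind and $1$ for everyone else. The device makes every vector between $\mathbf 0$ and $\mathbf v^\circ$ feasible. Hence $\mathbf v=\mathbf v^\circ-\varepsilon\mathbf 1$ has margin $\varepsilon$.

### B. An Upper Bound on Correlations

Suppose that a path gives every user at least its target. Let $x_{kl}$ be the sequence of signs chosen by source $(k,l)$. With $w_t=(1-\delta)\delta^t$, define

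$$\operatorname{dist}(x,x')=\sum_{t:\,x(t)\ne x'(t)}w_t,\qquad\langle x,x'\rangle=\sum_tw_tx(t)x'(t)=1-2\operatorname{dist}(x,x').$$

The testers' payoffs imply $\operatorname{dist}(x_{kl},x_{kl'})\le\varepsilon$ on edges, and $|\langle x_{kl},x_{lk}\rangle|\le2\varepsilon$ for $k\ne l$.

Fix $k$. Applying (E1) in each period shows that some sequence $x_k$ in row $k$ has average distance at most $2\varepsilon$ from the sequences of that row. Put $h_k(l)=\operatorname{dist}(x_k,x_{kl})$, and let $\mu_m$ be the fraction of $l$ with $h_k(l)>(4+m)\varepsilon$.

Markov's inequality gives $\mu_0\le1/2$. The function $h_k$ changes by at most $\varepsilon$ along an edge, so (E2) gives

$$\frac{\mu_{m+1}}{1-\mu_{m+1}}\le\sigma^2\frac{\mu_m}{1-\mu_m}.$$

Hence $\mu_m\le\sigma^{2m}$. Using $m+1\le2^m$, we obtain

$$\mathbb E_l\big(h_k(l)/\varepsilon-4\big)_+^{2R}\le\sum_{m\ge0}(m+1)^{2R}\sigma^{2m}\le\sum_{m\ge0}(4^R\sigma^2)^m\le2 .$$

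Thus $h_k$ has $L^{2R}$ norm at most $6\varepsilon$ under the uniform distribution.

For all $k,l$,

$$|\langle x_k,x_l\rangle|\le2\varepsilon+2h_k(l)+2h_l(k)+\mathbf 1_{\{k=l\}} .$$

Let $k,l$ be independent and uniform. Minkowski's inequality and $n^{-1/(2R)}\le\varepsilon$ give

$$\big(\mathbb E\langle x_k,x_l\rangle^{2r}\big)^{1/(2r)}\le27\varepsilon,\qquad r=1,\dots,R. \tag{12}$$

### C. A Lower Bound on Correlations

We use the moment argument of Sidelnikov [21]. Expanding the power,

$$\mathbb E\langle x_k,x_l\rangle^{2r}=\sum_{t_1,\dots,t_{2r}}w_{t_1}\cdots w_{t_{2r}}\big(\mathbb E_k\,x_k(t_1)\cdots x_k(t_{2r})\big)^2 .$$

All terms are nonnegative. Keep only those in which $r$ distinct times each occur twice. For these terms the inner expectation is $1$. Summing the geometric series gives

$$\mathbb E\langle x_k,x_l\rangle^{2r}\ge\frac{(2r)!}{2^r}\cdot\frac{(1-\delta)^{2r}\delta^{r(r-1)}}{\prod_{m=1}^r(1-\delta^{2m})}\ge\Big(\frac{r(1-\delta)\delta^{r-1}}4\Big)^r,$$

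where we used $1-\delta^{2m}\le2m(1-\delta)$ and $(2r)!/r!\ge r^r$. By (12),

$$r(1-\delta)\delta^{r-1}\le2916\,\varepsilon^2\le\tfrac14,\qquad r=1,\dots,R. \tag{13}$$

Suppose that $R(1-\delta)>1/2$, and take the least $r$ with $r(1-\delta)>1/2$. Then $\delta^{r-1}\ge1-(r-1)(1-\delta)\ge1/2$, which contradicts (13).

So $R(1-\delta)\le1/2$, and hence $\delta^{R-1}\ge1/2$. Taking $r=R$ in (13) gives $1-\delta\le5832\,\varepsilon^2/R$. ∎

## Appendix E: Proofs of Propositions 1 and 2

### A. Proposition 1

It suffices to show that $\mathbf 0\le\mathbf x\le\mathbf v^\circ$ implies $\mathbf x\in\mathscr V$.

Given $\lambda\in\mathbb R^N$, let $\lambda^+$ be its positive part. Take a profile that maximizes $\lambda^+\cdot\mathbf u$, and silence every user with $\lambda_i<0$. The resulting profile $\mathbf b$ satisfies

$$\lambda\cdot\mathbf u(\mathbf b)\ge\lambda^+\cdot\mathbf v^\circ\ge\lambda\cdot\mathbf x .$$

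No hyperplane strictly separates $\mathbf x$ from the compact convex set $\mathscr V$, so $\mathbf x\in\mathscr V$. ∎

### B. Proposition 2

In this proof, fix $\alpha=\varepsilon^2/(200KL)$, independently of the discount factors. Starting from $\mathbf e_0=\mathbf 0$, Lemma 4 gives profiles $\mathbf b^t$ such that

$$\mathbf e_{t+1}=(1-\alpha)\mathbf e_t+\alpha\big(\mathbf v-\mathbf u(\mathbf b^t)\big)\in\mathscr F\qquad\text{for all }t .$$

For any $\delta\in[1-\alpha,1)$, summation by parts gives

$$(1-\delta)\sum_{k\ge0}\delta^k\big(\mathbf v-\mathbf u(\mathbf b^{t+k})\big)=\frac{1-\delta}\alpha\Big[-(1-\alpha)\mathbf e_t+(1-\delta+\delta\alpha)\sum_{k\ge1}\delta^{k-1}\mathbf e_{t+k}\Big].$$

By (6), the right side has norm at most $3\varepsilon/4$.

Follow this path, and revert forever to the given stage equilibrium after any deviation. On the path, compliance gives user $i$ at least $\delta_i(v_i-3\varepsilon/4)$. A deviation gives it at most $1-\delta_i+\delta_i(v_i-\varepsilon)$. Condition (4) implies $1-\delta_i\le\delta_i\varepsilon/4$, so the protocol is an SPE. ∎
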